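# Fuzzy Petri Nets for Computing With All Words: Optimal Translations to and From Fuzzy Automata

Claude

*Autonomous unpublished manuscript*

*Abstract*— Cao and Chen extended fuzzy Petri nets labeled by words to finitely many further words, described one firing of the extension, and proved that these nets and fuzzy automata accept the same languages under max–min semantics. In this paper, we describe every firing sequence of the extension to all words by a product of max–min matrices. For a net with $n$ places and $d$ distinct thresholds, this gives an equivalent fuzzy automaton with $d(d+2)^n-(d-1)(d+1)^n+n(d+1)^{n-1}+1$ states, however many words and truth values occur. This number is exactly optimal in the worst case. We also determine exactly the worst-case number of places needed to simulate a max–min automaton with $m\ge3$ states and finitely many words; it is $\log_2m+\frac12\log_2\log_2m+O(1)$. For an arbitrary t-norm, positive thresholds, and finitely many words, we characterize each inclusion between the two language classes. The classes coincide if and only if every truth value has finitely many powers, and they always agree up to any prescribed error. Among continuous t-norms, only the minimum gives every extension to all words an equivalent finite-state automaton.

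## I. INTRODUCTION

HUMAN descriptions of a process tend to use terms such as *large* or *almost small* where an instrument would report a number. Zadeh's computing with words (CW) [18] takes such terms as the objects of computation. Ying [17] gave the idea a formal model by letting fuzzy automata read fuzzy sets, and Turing machine and probabilistic versions followed [13], [16]. Cao, Ying, and Chen [4] then showed how an automaton specified on a few words can be extended to all words without adding states.

To accommodate concurrency, Cao and Chen [3] introduced fuzzy Petri nets for computing with words (FPNCWs) and proved two results about them. Their Theorem 1 concerns a faithful extension of a net to finitely many new words, and expresses one firing of the extension through firings of the original net. Their Propositions 1 and 2 state that FPNCWs and fuzzy automata for computing with words (FACWs) accept the same languages. The translations use one place for each state and one state for each reachable marking.

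These results leave the behavior of the extension on strings without a finite description that works for all words. New words bring new truth values, so the number of reachable markings grows without bound as the vocabulary grows. Nor can one translate the net first and then apply [4], because the language of the extension is not determined by that of the original net (Example 1).

The purpose of this paper is to supply such a description and to make the equivalence sharp. For max–min semantics, we prove the following.

1) The one-step theorem of [3] extends to all firing sequences and all words. On a fixed finite family of observations of the marking, every transition acts as a max–min matrix (Theorem 1).
2) The extension to all words is accepted by an automaton whose size depends only on the numbers of places and thresholds. Our bound is attained for all values of these parameters, by nets whose vocabularies grow with them (Theorem 2).
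3) An automaton with $m\ge3$ states and finitely many words needs only logarithmically many places, and we find the exact worst case (Theorem 3).

We then replace the minimum by a t-norm. For finitely many words and positive thresholds, Theorem 4 determines when each translation exists and shows that approximate translations always do. Theorem 5 shows that the finite-state description of all words fails for every continuous t-norm other than the minimum.

Several ingredients come from earlier work. Our observations are in the spirit of backward coverability analysis [1], and the lower bound on states is a graded form of the fooling-set method [2]. Coding states by an antichain is a standard use of Sperner's theorem [14]; logarithmic savings of places for ordinary safe nets are discussed in [7]. Nets with other t-norms appear in [5], [15]. Li and Pedrycz [11] identified local finiteness as the condition for determinizing fuzzy automata. Approximation of fuzzy automata is studied in [10], and finiteness obtained by discarding small values is exploited in [12]. To our knowledge, the net–automaton comparison of [3] has not previously been sharpened in any of the directions above.

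Section II fixes the models. Section III develops the matrix representation, Section IV compares nets with automata, and Section V contains some closing remarks. All theorems are proved in Appendix A.

## II. FORMAL MODELS OF COMPUTING WITH WORDS

### A. Nets and Automata

Let $\mathcal F(X)$ denote the set of maps $X\to[0,1]$, ordered pointwise by $\subseteq$. For $A\in\mathcal F(X)$ and $\lambda\in(0,1]$, put $A^{\ge\lambda}=\{x:A(x)\ge\lambda\}$ and $\mathrm{height}(A)=\bigvee_xA(x)$. We write $c/x$ for the fuzzy set with value $c$ at $x$ and $0$ elsewhere. The bracket $[E]$ is $1$ if the statement $E$ holds and $0$ otherwise. An empty infimum is $1$, and an empty supremum is $0$. A *word* is an element of $\mathcal F(\Sigma)$, where $\Sigma$ is a finite set of symbols.

*Definition 1 ([3]):* An *FPNCW* is a tuple $\mathcal N=(P,T,I,O,\alpha,\beta,M_0,M_1,\widetilde\Sigma,l)$, where:

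1) $P$ and $T$ are finite sets of places and transitions.
2) Each $t\in T$ has input places $I(t)\subseteq P$, output places $O(t)\subseteq P$, and a threshold $\alpha(t)\in(0,1]$.
3) The arc value $\beta(t,p)$ lies in $(0,1]$ for $p\in O(t)$ and is $0$ otherwise.
4) $M_0,M_1\in\mathcal F(P)$ are the initial and final markings.
5) $\widetilde\Sigma$ is a finite nonempty set of words, and $l:T\to\widetilde\Sigma$ is a labeling.

One of $I(t)$ and $O(t)$ may be empty. We also tolerate isolated places, which [3] excludes. Wherever they arise below, they can be avoided by adding a transition with input set $P$ and no output.

For a marking $M\in\mathcal F(P)$, let $\mu_{M,t}=\bigwedge_{p\in I(t)}M(p)$ and
$$g(M,t)(p)=\big([p\notin I(t)]\wedge M(p)\big)\vee\big(\mu_{M,t}\wedge\beta(t,p)\big).\tag{1}$$
The transition $t$ is *enabled* at $M$ if $I(t)\subseteq M^{\ge\alpha(t)}$. In that case $f(M,t)=g(M,t)$; otherwise $f(M,t)=\bot$. We set $f(\bot,t)=\bot$ and extend $f$ and $l$ to sequences. The *language* of $\mathcal N$ is
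$$L_{\mathcal N}(S)=\bigvee\{f(M_0,s)(p)\wedge M_1(p):\ p\in P,\ l(s)=S,\ f(M_0,s)\ne\bot\}.\tag{2}$$

*Definition 2 ([4]):* An *FACW* $\mathcal A=(Q,\widetilde\Sigma,\delta,q_0,F)$ has a finite state set $Q$, a possibly infinite set of words $\widetilde\Sigma$, a map $\delta:Q\times\widetilde\Sigma\to\mathcal F(Q)$, an initial state $q_0$, and final degrees $F\in\mathcal F(Q)$. A path $q_0,\dots,q_k$ on $W_1\cdots W_k$ has degree
$$\delta(q_0,W_1)(q_1)\wedge\cdots\wedge\delta(q_{k-1},W_k)(q_k)\wedge F(q_k),\tag{3}$$
and $L_{\mathcal A}(W_1\cdots W_k)$ is the largest degree of such a path.

### B. The Faithful Extension

For a word $W\notin\widetilde\Sigma$ and a set $U\subseteq P$, put
$$h_t(W)=\bigvee_{a\in\Sigma}\big(l(t)(a)\wedge W(a)\big),\qquad T_{U,W}=\{t\in T:I(t)=U,\ h_t(W)>0\}.$$
When $T_{U,W}\neq\emptyset$, the algorithm of [3] adds a transition $t_{U,W}$ with label $W$, input set $U$, and
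$$\alpha(t_{U,W})=\bigvee_{t\in T_{U,W}}\alpha(t),\qquad\beta(t_{U,W},p)=\bigvee_{t\in T_{U,W}}\big(h_t(W)\wedge\beta(t,p)\big).\tag{4}$$
Let $\mathcal N^\uparrow$ be the result of doing this for every $W\in\mathcal F(\Sigma)\setminus\widetilde\Sigma$. It has finitely many transitions for each word and no new thresholds. Restricting it to finite vocabularies gives $\mathcal N$ and all the extensions considered in [3].

In this notation, the transition $t_{U,W}$ is enabled exactly when all of $T_{U,W}$ is, and Theorem 1 of [3] then gives
$$f(M,t_{U,W})(p)=\big([p\notin U]\wedge M(p)\big)\vee\bigvee_{t\in T_{U,W}}\big(h_t(W)\wedge f(M,t)(p)\big).\tag{5}$$

*Example 1:* Let $\Sigma=\{1,2,3\}$, and consider $t_1:p_0\to p_1$, $t_2:p_0\to p_2$, and $t_3:\{p_1,p_2\}\to p_3$, with $l(t_i)=1/i$. Let all thresholds and arc values be $1$, and take $M_0=1/p_0$ and $M_1=1/p_3$. Since $t_1$ and $t_2$ compete for one token, $L_{\mathcal N}$ is identically zero.

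The new word $W=1/1+1/2$ marks both $p_1$ and $p_2$, so $\mathcal N^\uparrow$ accepts the string $W\,l(t_3)$ with degree $1$. Thus $L_{\mathcal N^\uparrow}$ cannot be recovered from $L_{\mathcal N}$. Moreover, for $0<x<1$ the word $x/1$ produces the marking $x/p_1$, so $\mathcal N^\uparrow$ has uncountably many reachable markings.

## III. COMPUTING WITH ALL WORDS

Because of synchronization and thresholds, (1) is not max–min linear in the marking. We show in this section that it becomes linear on a suitable finite family of observations.

### A. Tests on Markings

Let $\mathcal N$ have $n\ge1$ places and thresholds $\theta_1<\cdots<\theta_d$, where $d\ge1$. Put $\theta_0=0$ and $\Theta=\{\theta_0,\dots,\theta_d\}$.

*Definition 3:* A *test* is a pair $\tau=(r,X)$ with $r:P\to\Theta$ and $X\subseteq P$, such that $r$ is constant on $X$ and this constant is positive if $|X|\ge2$. Its value at a marking $M$ is
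$$\phi_\tau(M)=[r\subseteq M]\wedge\bigwedge_{p\in X}M(p),$$
and $\phi_\tau(\bot)=0$. We write $B$ for the set of tests and $\Phi(M)$ for the row vector $(\phi_\tau(M))_{\tau\in B}$.

There are $(d+1)^n$ tests with $X=\emptyset$, and $n(d+1)^{n-1}$ with $X\ne\emptyset$ and constant $0$. Each positive constant contributes $(d+2)^n-(d+1)^n$ tests with $X\neq\emptyset$. Hence $|B|$ equals
$$b(n,d)=d(d+2)^n-(d-1)(d+1)^n+n(d+1)^{n-1}.$$

*Example 2:* If $n=d=1$, a marking is a number $x$. The four tests have the values $1$, $[x\ge\theta_1]$, $x$, and $[x\ge\theta_1]\wedge x$.

### B. Matrix Representation of the Extension

For $\tau=(r,X)$, let $\hat\tau$ be the marking equal to $1$ on $X$ and to $r$ elsewhere. To each transition $t$ of $\mathcal N^\uparrow$ we assign a $B\times B$ matrix $A_t$. For $\tau'=(r',X')$, put
$$A_t(\tau,\tau')=[r'\subseteq f(r,t)]\wedge\bigwedge_{p\in X'}f(\hat\tau,t)(p)\tag{6}$$
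if $t$ is enabled at $r$, and $A_t(\tau,\tau')=0$ otherwise.

By (5), all these matrices are obtained from the matching degrees $h_t(W)$ and one finite table, namely the firings of the original net at the markings $r$ and $\hat\tau$. Let $\circ$ denote the max–min product of matrices.

*Theorem 1:* For every marking $M$ and every sequence $t_1\cdots t_k$ of transitions of $\mathcal N^\uparrow$,
$$\Phi\big(f(M,t_1\cdots t_k)\big)=\Phi(M)\circ A_{t_1}\circ\cdots\circ A_{t_k}.$$
In particular, the sequence can fire if and only if the coordinate $(0,\emptyset)$ of the right side is $1$. In that case, the coordinate $(0,\{p\})$ is $f(M,t_1\cdots t_k)(p)$.

*Proof:* See Appendix A. ∎

Let $A_W$ be the entrywise maximum of the matrices $A_t$ with $l(t)=W$. Let $\eta$ be the column vector with $\eta(0,\{p\})=M_1(p)$ and all other entries $0$. Since $\circ$ distributes over maxima, we obtain the language of the extension.

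*Corollary 1:* For arbitrary words $W_1,\dots,W_k\in\mathcal F(\Sigma)$,
$$L_{\mathcal N^\uparrow}(W_1\cdots W_k)=\Phi(M_0)\circ A_{W_1}\circ\cdots\circ A_{W_k}\circ\eta.$$

## IV. LANGUAGE EXPRESSIVENESS OF THE TWO MODELS

### A. From Nets to Automata

The matrices above define an automaton, and no smaller one suffices in general.

*Theorem 2:* Let $n,d\ge1$.

1) If an FPNCW $\mathcal N$ has $n$ places and $d$ distinct thresholds, then $L_{\mathcal N^\uparrow}$ is accepted by an FACW with $b(n,d)+1$ states. The same therefore holds for $L_{\mathcal N}$.
2) There is such an FPNCW, with $O(n^2d)$ transitions, for which every FACW accepting $L_{\mathcal N}$ or $L_{\mathcal N^\uparrow}$ has at least $b(n,d)+1$ states.

*Proof:* See Appendix A. ∎

With a single threshold, for instance, the exact cost is $3^n+n2^{n-1}+1$ states. The proof of 2) also shows that the dimension $b(n,d)$ in Corollary 1 cannot be lowered for all nets.

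*Remark 1:* The net in 2) has transitions with no input place and transitions with no output place. If these are to be forbidden, one extra place suffices, permanently marked with $1$ and of final degree $0$. Make it an output of both kinds of transition, with arc value $1$, and an input of the first kind.

### B. From Automata to Nets

For $m\ge3$, define
$$\kappa(m)=2+\min\Big\{k\ge1:\binom{k}{\lfloor k/2\rfloor}\ge m-2\Big\}.$$
Stirling's formula gives $\kappa(m)=\log_2m+\frac12\log_2\log_2m+O(1)$.

*Theorem 3:* Let $m\ge3$.

1) Every FACW with $m$ states and finitely many words is equivalent to an FPNCW with $\kappa(m)$ places and a single threshold.
2) There is an FACW with $m$ states and one word such that every equivalent FPNCW, with any number of thresholds, has at least $\kappa(m)$ places.

*Proof:* See Appendix A. ∎

### C. Other t-Norms

A *t-norm* $\otimes$ is a commutative, associative, monotone operation on $[0,1]$ with unit $1$. We do not assume continuity unless we say so. Powers $a^k$ are taken with respect to $\otimes$.

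A *$\otimes$-FACW* uses $\otimes$ in (3). A *$\otimes$-FPNCW* uses $\mu_{M,t}\otimes\beta(t,p)$ in (1) and $f(M_0,s)(p)\otimes M_1(p)$ in (2), with the same enabling rule and positive thresholds. The value $\mu_{M,t}$ may be the minimum of the input values, as in [5], or their $\otimes$-product. Our results hold under either convention. Let $\mathbf{Net}_\otimes$ and $\mathbf{Aut}_\otimes$ be the classes of languages that the two models accept over finite sets of words.

*Definition 4:* Suppose that $a>a^2>a^3>\cdots$. We call $a$ *fading* if $\lim_ka^k=0$, and *lingering* if $\lim_ka^k>0$.

An element that is neither has eventually constant powers.

*Theorem 4:* Let $\otimes$ be any t-norm.

1) $\mathbf{Net}_\otimes\subseteq\mathbf{Aut}_\otimes$ if and only if no element is lingering.
2) $\mathbf{Aut}_\otimes\subseteq\mathbf{Net}_\otimes$ if and only if no element is fading.
3) If $L$ belongs to either class and $N\ge1$ is an integer, then $\lfloor NL\rfloor/N$ belongs to both.

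*Proof:* See Appendix A. ∎

Thus the classes coincide exactly when every element has finitely many powers.

*Example 3:* All four possible relations occur among continuous t-norms.

- For the minimum and the Łukasiewicz t-norm, the classes coincide.
- For the product, nets are strictly weaker than automata.
- For the ordinal sum with one product summand on $[\frac12,1]$, nets are strictly stronger.
- For the ordinal sum with product summands on $[0,\frac12]$ and $[\frac12,1]$, the classes are incomparable.

When all words are admitted, the minimum plays a special role. We define $\mathcal N^\uparrow$ for a $\otimes$-FPNCW by (4) as before.

*Theorem 5:* Let $\otimes$ be a continuous t-norm other than the minimum. There are a $\otimes$-FPNCW $\mathcal N$ and $\varepsilon>0$ such that no $\otimes$-FACW $\mathcal A$ satisfies $|L_{\mathcal A}(S)-L_{\mathcal N^\uparrow}(S)|\le\varepsilon$ for all $S\in\mathcal F(\Sigma)^*$.

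*Proof:* See Appendix A. ∎

## V. DISCUSSION

Under max–min semantics, the faithful extension of a net has a finite description on all strings of all words. Its size is governed by places and thresholds alone, and the worst-case cost of passing between nets and automata is now known exactly, in states and in places. For other t-norms and finitely many words, the equivalence rests on two independent conditions, one for each direction.

Some questions remain. The lower bound in Theorem 2 uses a vocabulary that grows with $n$ and $d$, and we do not know the exact cost for a fixed vocabulary. Theorem 3 minimizes places but not transitions. Finally, Theorem 5 assumes continuity, and we have not characterized the discontinuous t-norms for which every extension to all words is finite-state.

## APPENDIX A

We first record how firing acts on cuts. By (1), for $\lambda\in(0,1]$,
$$p\in g(M,t)^{\ge\lambda}\iff p\in M^{\ge\lambda}\setminus I(t),\ \text{ or }\ I(t)\subseteq M^{\ge\lambda}\text{ and }\beta(t,p)\ge\lambda.\tag{7}$$
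Consequently, for any markings $M$ and $K$,
$$M^{\ge\lambda}\subseteq K^{\ge\lambda}\ \Longrightarrow\ g(M,t)^{\ge\lambda}\subseteq g(K,t)^{\ge\lambda}.\tag{8}$$
In particular, $g$ is monotone. We write $\lfloor M\rfloor_\Theta$ for the marking obtained by rounding each entry of $M$ down to $\Theta$.

*Proof of Theorem 1:* Since $\Phi(\bot)=0$, it suffices by induction to prove that, for every marking $M$, transition $t$, and test $\tau'=(r',X')$,
$$\phi_{\tau'}(f(M,t))=\bigvee_{\tau\in B}\big(\phi_\tau(M)\wedge A_t(\tau,\tau')\big).$$

For the inequality $\ge$, let $\tau=(r,X)$ and suppose that $\lambda=\phi_\tau(M)\wedge A_t(\tau,\tau')>0$. Then $r\subseteq M$ and $t$ is enabled at $r$. Hence $t$ is enabled at $M$, and $r'\subseteq g(r,t)\subseteq g(M,t)$. Also $\hat\tau^{\ge\lambda}=r^{\ge\lambda}\cup X\subseteq M^{\ge\lambda}$, so (6) and (8) give
$$X'\subseteq g(\hat\tau,t)^{\ge\lambda}\subseteq g(M,t)^{\ge\lambda}.$$
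Thus $\phi_{\tau'}(f(M,t))\ge\lambda$.

For the inequality $\le$, suppose that $\lambda=\phi_{\tau'}(f(M,t))>0$, and let $r=\lfloor M\rfloor_\Theta$. The markings $r$ and $M$ have the same cut at every threshold. Hence $t$ is enabled at $r$, and by (8) the markings $g(r,t)$ and $g(M,t)$ also have the same cut at every threshold. Since $r'\subseteq g(M,t)$ and $r'$ takes values in $\Theta$, we get $r'\subseteq g(r,t)$.

Put $Y=M^{\ge\lambda}\setminus r^{\ge\lambda}$. It remains to find $X\subseteq Y$ such that $\tau=(r,X)$ is a test and $X'\subseteq g(\hat\tau,t)^{\ge\lambda}$. Indeed, both $\phi_\tau(M)$ and $A_t(\tau,\tau')$ are then at least $\lambda$.

Case 1: $\lambda\ge\theta_1$. Take $X=Y$. For $p\in Y$ we have $r(p)<\lambda\le M(p)$, so $r(p)$ is the largest element of $\Theta$ strictly below $\lambda$. It is positive because $M(p)\ge\theta_1$. Hence $\tau$ is a test. Since $\hat\tau^{\ge\lambda}=M^{\ge\lambda}$, (8) yields $X'\subseteq g(M,t)^{\ge\lambda}=g(\hat\tau,t)^{\ge\lambda}$.

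Case 2: $\lambda<\theta_1$. Some $p\in X'$ has $g(M,t)(p)=\lambda$. Then $r'(p)=0$, and Definition 3 forces $X'=\{p\}$. Take $X=Y\cap\{p\}$, which gives a test. By (7), there are two possibilities. If $p\in M^{\ge\lambda}\setminus I(t)$, then $p\in\hat\tau^{\ge\lambda}\setminus I(t)$. Otherwise $\beta(t,p)\ge\lambda$, and we have $I(t)\subseteq r^{\ge\alpha(t)}\subseteq\hat\tau^{\ge\lambda}$. Either way, (7) gives $p\in g(\hat\tau,t)^{\ge\lambda}$.

The last assertions follow from $\phi_{(0,\emptyset)}(M)=1$ and $\phi_{(0,\{p\})}(M)=M(p)$.

*Proof of Theorem 2:* For 1), take the states $B\cup\{q_0\}$, with no transition entering $q_0$. Put
$$\delta(\tau,W)(\tau')=A_W(\tau,\tau'),\qquad\delta(q_0,W)(\tau')=(\Phi(M_0)\circ A_W)(\tau'),$$
and let $F(\tau)=\eta(\tau)$ and $F(q_0)=\Phi(M_0)\circ\eta$. Corollary 1 gives the claim.

For 2), choose
$$0<\nu<\lambda_0<\theta_1<\lambda_1<\cdots<\theta_d<\lambda_d=1.$$
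Let $P=\{p_1,\dots,p_n\}$, $M_0=\nu/p_1$, and $M_1\equiv1$. For $p,p'\in P$, $1\le j\le d$, and $c\in\{\theta_1,\dots,\theta_d,\lambda_0,\dots,\lambda_d\}$, introduce the following transitions:

- $\mathrm{put}(p,c)$, with no input, output $p$ of arc value $c$, and threshold $\theta_1$;
- $\mathrm{take}(p,\theta_j)$, with input $p$, no output, and threshold $\theta_j$;
- $\mathrm{meet}(p,p',\theta_j)$, with input set $\{p,p'\}$, output $p$ of arc value $1$, and threshold $\theta_j$.

Give them distinct labels, and identify each transition with its label. The sequence $\mathrm{put}(p,1)\,\mathrm{take}(p,\theta_1)$ can always fire and *clears* $p$, that is, sets its value to $0$. Write $L=L_{\mathcal N}$.

For a test $\tau=(r,X)$, put $\lambda_\tau=\lambda_j$ if $X\ne\emptyset$ and $r=\theta_j$ on $X$, and put $\lambda_\tau=1$ if $X=\emptyset$. Let $M_\tau$ equal $\lambda_\tau$ on $X$ and $r$ elsewhere. Then
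$$r=\lfloor M_\tau\rfloor_\Theta,\qquad X=\{p:M_\tau(p)>r(p)\},\qquad\phi_\tau(M_\tau)=\lambda_\tau.\tag{9}$$

Let $u_\tau$ be a string that clears every place and then puts in the positive entries of $M_\tau$. Define a second string $v_\tau$ as follows. For each $p\notin X$, it fires $\mathrm{take}(p,r(p))$ if $r(p)>0$ and clears $p$ otherwise. It then ends in one of three ways.

- If $X=\emptyset$, it fires $\mathrm{put}(p_1,1)$.
- If $X\neq\emptyset$ and $r=0$ on $X$, so that $|X|=1$, it does nothing more.
- If $X\neq\emptyset$ and $r=\theta_j>0$ on $X$, it fixes $p\in X$ and fires $\mathrm{meet}(p,p',\theta_j)$ for every $p'\in X$.

The string $v_\tau$ can fire from $M$ exactly when $r\subseteq M$, and it then leads to a marking of height $\bigwedge_{p\in X}M(p)$. Therefore
$$L(u_\tau v_{\tau'})=\phi_{\tau'}(M_\tau),\qquad L(v_\tau)=\phi_\tau(M_0),\qquad L(u_\tau)=\mathrm{height}(M_\tau).$$

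Let an FACW agree with $L$ on $\widetilde\Sigma^*$. For each $\tau$, choose a path of degree $\lambda_\tau$ on $u_\tau v_\tau$, and let $s_\tau$ be its state after $u_\tau$. We claim that these states are distinct.

Suppose that $s_\tau=s_{\tau'}$, where $\tau'=(r',X')$ and $\lambda_\tau\le\lambda_{\tau'}$. Exchanging the second parts of the two paths gives
$$\phi_{\tau'}(M_\tau)\ge\lambda_\tau,\qquad\phi_\tau(M_{\tau'})\ge\lambda_\tau.$$
Thus $r'\subseteq M_\tau$ and $r\subseteq M_{\tau'}$, and (9) gives $r=r'$. For $p\in X$ we have $M_{\tau'}(p)\ge\lambda_\tau>r'(p)$, so $X\subseteq X'$. If $X\ne\emptyset$, then $r$ has the same constant value on $X$ and $X'$, so $\lambda_\tau=\lambda_{\tau'}$. If $X=\emptyset$, then $\lambda_\tau=1$, and again $\lambda_\tau=\lambda_{\tau'}$. We may therefore exchange the roles of the two tests and conclude that $X=X'$. This proves the claim. The argument so far is also valid with a fuzzy set of initial states, which gives the optimality of the dimension in Corollary 1.

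Finally, suppose that $s_\tau=q_0$. The second part of the chosen path gives $\phi_\tau(M_0)=L(v_\tau)\ge\lambda_\tau$. Since $\mathrm{height}(M_0)<\lambda_0<\theta_1$, this forces $\tau=(0,\emptyset)$. The first part is then a loop at $q_0$ whose steps all have degree $1$. Hence $L(u_\tau)\ge F(q_0)=L(\epsilon)=\nu$, where $\epsilon$ is the empty string. This contradicts $M_\tau=0$. So $q_0$ differs from all the $b(n,d)$ states $s_\tau$.

*Proof of Theorem 3:* We begin with 1). If $m\le5$, then $\kappa(m)=m$, and the construction of [3, Prop. 1], with one place per state and one threshold, suffices.

Let $m\ge6$ and $k=\kappa(m)-2\ge4$. Take $P=D\cup\{y,z\}$ with $|D|=k$, and fix $c\in D$. Let $q_1$ maximize $F$ on $Q\setminus\{q_0\}$. Assign the codes $C(q_0)=\{y\}$ and $C(q_1)=\{z,c\}$, and give the other $m-2$ states distinct $\lfloor k/2\rfloor$-element subsets of $D$. Since $\lfloor k/2\rfloor\ge2$, no code contains another. Also, $\{z\}$ contains no code.

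Put $M_0=1/y$ and $M_1=F(q_0)/y+F(q_1)/z$. Whenever $w=\delta(q,W)(q')>0$, add a transition labeled $W$ from $C(q)$ to $C(q')$, with all arc values $w$. If in addition $q'\notin\{q_0,q_1\}$ and $F(q')>0$, add a second transition labeled $W$ from $C(q)$ to $\{z\}$, with arc value $w\wedge F(q')$. Let every threshold be the least positive value of $\delta$.

By induction, sequences of transitions of the first kind correspond to the paths of the automaton whose steps have positive degree. If such a path ends in $q$ and the minimum of its step degrees is $x$, the marking is $x$ on $C(q)$ and $0$ elsewhere. This marking is accepted with degree $x\wedge F(q)$ if $q\in\{q_0,q_1\}$, and with degree $0$ otherwise.

A transition of the second kind can only be last. It completes a path to some $q'\notin\{q_0,q_1\}$ and leaves the marking $(x\wedge F(q'))/z$. Since $F(q')\le F(q_1)$, this marking is accepted with degree $x\wedge F(q')$. The two languages are therefore equal.

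For 2), let $L(\epsilon)=\frac12$ and $L(W^{m-1})=1$, and let $L$ vanish on all other powers of $W$. A chain of $m$ states accepts $L$. Suppose that a net with $n$ places does too. Choose a firing sequence $t_1\cdots t_{m-1}$, passing through markings $K_0=M_0,K_1,\dots,K_{m-1}$, and a place $z$ with $K_{m-1}(z)=M_1(z)=1$. Put $X_i=K_i^{\ge1}$, and call step $i$ *full* if $I(t_i)\subseteq X_{i-1}$. By (7) and (8), we have the following.

(i) If step $i$ is full and $X_{i-1}\subseteq M^{\ge1}$, then $t_i$ is enabled at $M$ and $X_i\subseteq f(M,t_i)^{\ge1}$.

(ii) If step $i$ is not full, then $X_i\subseteq X_{i-1}$.

Hence the full steps alone form a firing sequence accepted with degree $1$. Its length must be $m-1$, so every step is full.

If $X_i\subseteq X_j$ with $i\neq j$, then by (i) the sequence $t_1\cdots t_jt_{i+1}\cdots t_{m-1}$ is accepted with degree $1$. Its length is $m-1+j-i\neq m-1$, which is impossible. So $X_0,\dots,X_{m-1}$ are pairwise incomparable, and in particular nonempty.

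Choose $y$ with $M_0(y)\wedge M_1(y)=\frac12$. If $y=z$, then $M_0(z)=\frac12$, so $z\notin I(t_1)$ because the first step is full. This gives $K_1(z)\ge\frac12$ and $L(W)>0$, contrary to $m\ge3$. Thus $y\ne z$.

For $1\le i\le m-2$ we have $L(W^i)=0$, so $X_i$ contains neither $y$ nor $z$. We obtain $m-2$ nonempty, pairwise incomparable subsets of a set with $n-2$ elements. By Sperner's theorem [14], such a family has at most $\binom{n-2}{\lfloor(n-2)/2\rfloor}$ members. Hence $n\ge\kappa(m)$.

*Proof of Theorem 4:* We prove the two directions of 1), then those of 2), and finally 3).

*1), sufficiency.* Suppose that no element is lingering. Given a net with $n$ places, let $\theta$ be its least threshold. Let $H$ be the monoid generated under $\otimes$ by $0$ and the values of $M_0$ and $\beta$. All reachable markings take values in $H$.

The powers of each generator are eventually constant or tend to $0$, so only finitely many distinct powers are at least $\theta$. A product is at most each of its factors, and therefore $H\cap[\theta,1]$ is finite. Every entry of a reachable marking is $0$, an entry of $M_0$, or of the form $\mu\otimes\beta(t,p)$, with $\mu$ formed from at most $n$ elements of this finite set. So there are finitely many reachable markings.

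As in [3], take them as states. Let each firing be a step of degree $1$, and give $M$ the final degree $\bigvee_pM(p)\otimes M_1(p)$. This automaton accepts $L_{\mathcal N}$.

*1), necessity.* Let $L$ be accepted by a $\otimes$-FACW with $m$ states. For every word $W$ and string $S$, there is an $i$ with $1\le i\le m$ such that
$$L(W^mS)\otimes L(W^mS)\le L(W^{m-i}S)\otimes L(W^{m+i}S).\tag{10}$$
Indeed, a best path on $W^mS$ contains a loop of some length $i$ among its first $m$ steps. Write the degree of the path as $w\otimes x$, where $x$ is the degree of the loop. Deleting the loop and doubling it give paths of degrees $w$ and $w\otimes x^2$, whose product is $(w\otimes x)^2$.

Now let $a$ be lingering. In the following two nets, every threshold is $\lim_ka^k>0$.

Suppose first that $\mu$ is the $\otimes$-product of the inputs. Take two places, each with initial value $a$ and final degree $1$. Take one transition, labeled $W$, having both places as inputs and as outputs, with arc values $1$. Then $L(W^k)=a^{2^k}$. With $S=\epsilon$, (10) would give $a^{2^{m+1}}\le a^{2^{m-i}+2^{m+i}}$. This is false, because the exponent on the right is larger and the powers of $a$ strictly decrease.

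Suppose next that $\mu$ is the minimum. Here we adapt the familiar example of a maximum of two counters, which min-plus automata cannot compute (cf. [9]). Let $M_0=1/p_1+1/p_2$ and $M_1=1/p_3$. Take a loop at $p_1$ labeled $W$ and a loop at $p_2$ labeled $V$, both of arc value $a$. Add a transition $\{p_1,p_2\}\to p_3$ labeled $Z$, of arc value $1$. Then $L(W^jV^kZ)=a^{\max(j,k)}$. With $S=V^mZ$, (10) would give $a^{2m}\le a^{2m+i}$, which is again false.

*2), necessity.* Let $a$ be fading. A one-state automaton accepts $L(W^k)=a^k$. Given any net with $n$ places, choose $e$ such that $a^e$ is at most every threshold and every positive value of $M_0$, $M_1$, and $\beta$. Each firing has $\mu\ge a^{en}$. So every positive entry of a reachable marking is at least $a^{e(n+1)}$, and every positive acceptance degree is at least $a^{e(n+2)}$. For $k>e(n+2)$, the number $a^k$ is positive and below this bound. Hence the net does not accept $L$.

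*2), sufficiency.* Suppose that no element is fading. Then each element either is *nilpotent*, meaning that some power is $0$, or has powers bounded away from $0$.

Given an automaton, let $H_0$ be the monoid generated by its nilpotent step degrees. It is finite, being commutative with finitely many nilpotent generators. Let $a$ be the least non-nilpotent step degree, or $1$ if there is none, and put $\theta=\lim_ka^k>0$.

Build a net with places $Q\times H_0$, all thresholds $\theta$, $M_0=1/(q_0,1)$, and $M_1(q,h)=h\otimes F(q)$. For each $w=\delta(q,W)(q')>0$ and each $h\in H_0$, add one transition labeled $W$:

- from $(q,h)$ to $(q',h\otimes w)$ with arc value $1$, if $w$ is nilpotent;
- from $(q,h)$ to $(q',h)$ with arc value $w$, otherwise.

There is always a single token. Its value $x$ is a product of non-nilpotent step degrees, so $x\ge\theta$ and the thresholds never block it. When it lies in $(q,h)$, the product of all step degrees along the corresponding path is $x\otimes h$. The languages are therefore equal.

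*3).* Let $a_1,\dots,a_s$ list $0$ and all values occurring in the given net or automaton, and let $H$ be the monoid they generate. Let $E$ consist of the thresholds, if any, and the numbers $j/N$ for $1\le j\le N$. For $x,y\in H$, write $x\sim y$ if
$$x\otimes z\ge c\iff y\otimes z\ge c\qquad\text{for all }z\in H,\ c\in E.$$
This equivalence is compatible with $\otimes$. It is also compatible with $\wedge$ and $\vee$, since a monotone map on a chain preserves finite minima and maxima.

We claim that $\sim$ has finitely many classes. For $e\in\mathbb N^s$, write $a^e=a_1^{e_1}\otimes\cdots\otimes a_s^{e_s}$. For each $c\in E$, the set $\{e:a^e<c\}$ is upward closed. By Dickson's lemma [6], every subset of $\mathbb N^s$ has finitely many minimal elements. Let $J$ bound the coordinates of the minimal elements of all these sets.

Whether $a^e<c$ then depends only on the truncation of the coordinates of $e$ at $J$. If $e$ and $e'$ have the same truncation, so do $e+e''$ and $e'+e''$ for every $e''$, and hence $a^e\sim a^{e'}$. This proves the claim.

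For a net, take as states the coordinatewise classes of markings in $H^P$. The class of a marking determines which transitions are enabled and the classes of their results. It also determines the acceptance degree of the marking, rounded down to a multiple of $1/N$, which we use as the final degree. For an automaton, use in the same way the pairs consisting of a state and the class of the product of the step degrees so far.

In both cases we obtain a finite automaton with step degrees in $\{0,1\}$. Rounding commutes with finite maxima, so it accepts $\lfloor NL\rfloor/N$. Such an automaton is also a net, with one place per state, all thresholds and arc values $1$, and $M_1=F$.

*Proof of Theorem 5:* We use the representation of continuous t-norms as ordinal sums of additively generated ones [8, Ch. 5]. Since $\otimes$ is not the minimum, there are $0\le u<v\le1$ and a continuous, strictly decreasing $\gamma:[u,v]\to[0,\infty]$ with $\gamma(v)=0$ such that
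$$x\otimes y=\gamma^{-1}\big(\min\{\gamma(x)+\gamma(y),\gamma(u)\}\big)\qquad\text{for }x,y\in[u,v].$$
Fix $\theta\in(u,v)$ and scale $\gamma$ so that $\gamma(\theta)=1$. For $k\ge2$, put $x_k=\gamma^{-1}(1/k)$ and $y_k=\gamma^{-1}(1-1/k)$. These numbers lie in $(\theta,1)$, and
$$x_k\otimes y_k=\theta,\qquad x_k\otimes y_{k'}<\theta\quad\text{for }k<k'.$$

Let $\Sigma$ have one symbol, and write $W_x$ for the word with value $x$ on it. Let $\mathcal N$ be the chain $p_0\to p_1\to p_2\to p_3$. Give its three transitions the label $W_1$, arc value $1$, and threshold $\theta$, and take $M_0=1/p_0$ and $M_1=1/p_3$. By (4), each word $W_x$ with $0<x<1$ adds copies of these transitions with arc value $x$. Hence $L_{\mathcal N^\uparrow}(W_{x_k}W_{y_{k'}}W_1)$ equals $\theta$ if $k=k'$, and equals $0$ if $k<k'$.

Suppose that $\mathcal A$ is within $\varepsilon=\theta/3$ of this language. Choose a best path on $W_{x_k}W_{y_k}W_1$. Let its first step have degree $c_k$ and lead to the state $s_k$, and let the rest of the path have degree $c_k'$. Then $c_k\otimes c_k'\ge2\theta/3$.

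Pass to an infinite subsequence along which $s_k$ is constant, $c_k\to c$, and $c_k'\to c'$. For $k<k'$ in this subsequence, joining the first step of one path to the rest of the other gives $c_k\otimes c'_{k'}\le\theta/3$. By continuity, $2\theta/3\le c\otimes c'\le\theta/3$, a contradiction.
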